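\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Ga}{\mathcal{G}_\alpha}
\newcommand{\omegaf}{\omega_{\textup{f}}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
An Elementary Stability Proof for\\ Generalized Multi-Constraint Extremum Seeking
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof that the Generalized Multi-Constraint Extremum Seeking algorithm of Williams, Cort\'es, and Scheinker is semiglobally practically asymptotically stable and practically maintains all constraints. The proof rests on continuity of a projection, compactness, and one integration by parts. It needs no penalty function, nonsmooth analysis, averaging theorem, or singular perturbation theorem. We keep the original assumptions, order of quantifiers, and conclusions. The printed statement admits initial filter states for which it is false; we correct this in two places and show by 1D examples that neither correction can be omitted.
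\end{abstract}

\section{Introduction}
Many systems must be tuned while they operate, with performance and safety known only through measurements. An optimizer for such a system has to approach the best feasible setting without gradient information, and it has to respect the constraints on the way there. This paper concerns the proof that a recent extremum seeking (ES) algorithm does both.

The model-based starting point is the safe gradient flow of Allibhoy and Cort\'es \cite{allibhoy}. Its velocity solves a quadratic program (QP), which keeps it as close to steepest descent as a set of control barrier function conditions allows.

Williams, Cort\'es, and Scheinker \cite{gmces} feed the same QP with filtered ES estimates, obtaining Generalized Multi-Constraint Extremum Seeking (GMC-ES). Their main result \cite[Theorem 4]{gmces} asserts semiglobal practical stability and practical maintenance of the constraints. They study the exact flow through a nonsmooth penalty function, using multiplier bounds, set-valued Lie derivatives, and an invariance principle. They then outline the passage to GMC-ES through Lipschitz dependence of the QP on its data and the averaging and singular perturbation results of \cite{nesic,tan}. We know of no complete proof in the literature.

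\textbf{Contributions:}
We replace these tools by two observations. First, the constraint violation decays exponentially whatever the objective does, and once it is small the objective itself decreases until it is nearly optimal. No penalty is therefore needed to combine the two. Second, the estimators are linear filters, whose errors can be computed directly along any slowly moving parameter. The proof also gives the explicit gain bound $k^*(a)=a^2$, shows that the estimated QP stays feasible, and needs no common period for the perturbations. Global stability of the exact flow \cite[Theorem 3]{gmces} is obtained along the way.

Read literally, \cite[Theorem 4]{gmces} is false, and our Theorem~\ref{thm:main} changes its set of initial conditions in two ways. The filter states of the objective must start in a bounded set, which may be arbitrarily large. The tolerance on the initial filtered constraint values must shrink when the perturbation amplitude is smaller than the filter bandwidth. Section~\ref{sec:examples} gives a counterexample to the statement with either change left out.

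\textbf{Literature (ES, reduction, parametric QPs):}
The closest earlier analysis is that of Safe ES \cite{safeES,safeESconf}, which treats one inequality constraint by averaging, singular perturbation, and a nonsmooth Lyapunov function. The work \cite{mcnamee} transfers stability from continuous model-based dynamics to ES by general averaging, for schemes without an intermediate filter time scale. Variation of constants is used for unconstrained ES in \cite{yang}.

Our first observation is a perturbed form of the reduction principle \cite{seibert,elhawwary}, and it appears as intuition in \cite{safeESconf}. The two differential inequalities behind it are from \cite{allibhoy}. That $\mathcal{KL}$ bounds survive small perturbations in a semiglobal practical sense is a general phenomenon \cite[Chapter 7]{goebel}; we prove the case we need.

Continuity of projections in their data is classical \cite{daniel}. Strict feasibility does not in general give Lipschitz continuity, as an example of Robinson shows \cite{robinson,mestres}, and we use continuity alone.

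\section{Preliminaries on Quadratic Programs}
We use three textbook facts. Projection onto a nonempty closed convex set is nonexpansive, and a minimizer of a continuously differentiable function under affine constraints satisfies the Karush--Kuhn--Tucker (KKT) conditions \cite{bertsekas}. Finally, if a differential equation has a continuous right-hand side on $\R\times\mathcal{U}$ with $\mathcal{U}$ open, then it has a solution through every point, and a maximal solution that remains in a compact subset of $\mathcal{U}$ exists for all future time \cite[Chapter II]{hartman}. We never need uniqueness of solutions.

Fix $\alpha>0$. To constraint data $D=(J_g,\eta_g,J_h,\eta_h)$ in $\R^{m\times n}\times\R^m\times\R^{l\times n}\times\R^l$ we associate the polyhedron
\begin{equation*}
P(D)=\{\xi\in\R^n : J_g\xi\le-\alpha\eta_g,\ J_h\xi=-\alpha\eta_h\}
\end{equation*}
and, when it is nonempty, the QP solution
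\begin{equation}\label{eqn:qp}
\Phi(p,D)=\underset{\xi\in P(D)}{\arg\min}\ \tfrac12\|\xi+p\|^2 .
\end{equation}
This is the projection of $-p$ onto $P(D)$, so
\begin{equation}\label{eqn:nonexp}
\|\Phi(p,D)-\Phi(q,D)\|\le\|p-q\| .
\end{equation}

\begin{definition}
A point $\zeta\in P(D)$ is \emph{strict} if $J_g\zeta<-\alpha\eta_g$ in every component. We write $\mathcal{D}$ for the set of data $D$ such that $J_h$ has full row rank and $P(D)$ has a strict point.
\end{definition}

\begin{proposition}[Continuity of the QP]\label{prop:qp}
The set $\mathcal{D}$ is open, and $\Phi$ is continuous on $\R^n\times\mathcal{D}$.
\end{proposition}
\begin{proof}
Let $D\in\mathcal{D}$, let $\zeta\in P(D)$ be strict, and let $(\tilde p,\tilde D)\to(p,D)$ along a sequence. Eventually $\tilde J_h$ has full row rank, and
\begin{equation*}
\tilde\zeta=\zeta-\tilde J_h^\top(\tilde J_h\tilde J_h^\top)^{-1}(\tilde J_h\zeta+\alpha\tilde\eta_h)
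\end{equation*}
satisfies the equalities of $P(\tilde D)$ and tends to $\zeta$. So $\tilde\zeta$ is eventually a strict point of $P(\tilde D)$, and $\mathcal{D}$ is open.

Since $\|\Phi(\tilde p,\tilde D)+\tilde p\|\le\|\tilde\zeta+\tilde p\|$, the sequence $\Phi(\tilde p,\tilde D)$ is bounded, and each cluster point $\xi$ lies in $P(D)$ and satisfies $\|\xi+p\|\le\|\zeta+p\|$. This holds for every strict $\zeta$, and strict points are dense in $P(D)$ by convexity. Hence $\xi=\Phi(p,D)$.
\end{proof}

\textbf{Organization:} Section~\ref{sec:flow} proves stability for approximate trajectories of the safe gradient flow. Section~\ref{sec:es} shows that GMC-ES generates such trajectories, which gives the main theorem. Section~\ref{sec:examples} contains the two counterexamples.

\section{Stability of the Perturbed Safe Gradient Flow}\label{sec:flow}
\subsection{Continuity and Descent}
Let $f:\R^n\to\R$, $g:\R^n\to\R^m$, and $h:\R^n\to\R^l$ have locally Lipschitz derivatives. The problem is to
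\begin{equation}\label{eqn:nlp}
\text{minimize } f \text{ over } \mathcal{C}=\{\theta: g(\theta)\le0,\ h(\theta)=0\}.
\end{equation}
With the exact data $D(\theta)=\big(\frac{\partial g}{\partial\theta},g,\frac{\partial h}{\partial\theta},h\big)(\theta)$, the safe gradient flow is
\begin{equation}\label{eqn:flow}
\dot\theta=\Ga(\theta):=\Phi(\nabla f(\theta),D(\theta)).
\end{equation}
We work under the three assumptions of \cite{gmces}. The first is the Mangasarian--Fromovitz constraint qualification for the QP.

\begin{assumption}\label{as:mfcq}
For every $\theta$, the QP in \eqref{eqn:flow} has a solution $\xi^*$, the matrix $\frac{\partial h}{\partial\theta}$ has full row rank, and some $d$ in its kernel satisfies $\nabla g_i(\theta)^\top d<0$ for each inequality of the QP that is active at $\xi^*$.
\end{assumption}

\begin{assumption}\label{as:kkt}
Problem \eqref{eqn:nlp} has a unique solution $\theta^*$, which is also its only KKT point.
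\end{assumption}

\begin{assumption}\label{as:compact}
Every point of $\R^n$ belongs to a compact set of the form $\{\theta:g(\theta)\le\bar g,\ |h(\theta)|\le\bar h\}$, where $\bar g\in\R^m_{\ge0}$ and $\bar h\in\R^l_{\ge0}$.
\end{assumption}

To treat all constraints alike, let $\mathcal{F}$ be the finite family of functions $g_i$, $h_j$, and $-h_j$. With $[z]_+=\max\{z,0\}$, the violation $v=\max_{c\in\mathcal{F}}[c]_+$ vanishes exactly on $\mathcal{C}$. We write $f^*=f(\theta^*)$ and $B_R$ for the closed ball of radius $R$ about $\theta^*$. In proofs we translate coordinates so that $\theta^*=0$.

\begin{proposition}[Decay and descent]\label{prop:descent}
Under Assumptions~\ref{as:mfcq} and~\ref{as:kkt}, $D(\theta)\in\mathcal{D}$ for all $\theta$, the field $\Ga$ is continuous, and
\begin{align}
\nabla c^\top\Ga&\le-\alpha c &&\text{on }\R^n,\text{ for all }c\in\mathcal{F},\label{eqn:decay}\\
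\nabla f^\top\Ga&<0 &&\text{on }\mathcal{C}\setminus\{\theta^*\}.\label{eqn:descent}
\end{align}
\end{proposition}
\begin{proof}
The point $\xi^*+\kappa d$ is strict for small $\kappa>0$. So $D(\theta)\in\mathcal{D}$, and Proposition~\ref{prop:qp} gives continuity. Inequality \eqref{eqn:decay} restates $\Ga(\theta)\in P(D(\theta))$.

If $\theta\in\mathcal{C}$, then $0\in P(D(\theta))$, so $\|\Ga+\nabla f\|^2\le\|\nabla f\|^2$, that is, $\nabla f^\top\Ga\le-\frac12\|\Ga\|^2$. If moreover $\Ga(\theta)=0$, the KKT conditions of the QP at $\xi=0$ read
\begin{equation*}
\nabla f+\tfrac{\partial g}{\partial\theta}^{\!\top}\lambda_g+\tfrac{\partial h}{\partial\theta}^{\!\top}\lambda_h=0,\quad \lambda_g\ge0,\quad \alpha\lambda_g^\top g=0 .
\end{equation*}
Then $\theta$ is a KKT point of \eqref{eqn:nlp}, so $\theta=\theta^*$.
\end{proof}

\subsection{Approximate Trajectories and Stability}
The estimators will make two kinds of error, a small persistent one and a brief one that may be large. The next definition allows for both.

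\begin{definition}
An \emph{$\epsilon$-trajectory} is a continuously differentiable curve $x:[0,s_1]\to\R^n$, with $s_1\ge0$, such that
\begin{equation*}
\|x'(s)-\Ga(x(s))\|\le\epsilon+w(s)
\end{equation*}
for some function $w\ge0$ with $\int_0^{s_1}w\,ds\le\epsilon$.
\end{definition}

\begin{theorem}\label{thm:flow}
Under Assumptions~\ref{as:mfcq}--\ref{as:compact} there exists $\beta\in\mathcal{KL}$ with the following property. For any $\Delta,\nu>0$ there is $\epsilon>0$ such that every $\epsilon$-trajectory starting in $B_\Delta$ satisfies
\begin{align}
\|x(s)-\theta^*\|&\le\beta(\|x(0)-\theta^*\|,s)+\nu,\label{eqn:KL}\\
c(x(s))&\le c(x(0))e^{-\alpha s}+\nu\label{eqn:safe}
\end{align}
for all $c\in\mathcal{F}$ and all $s$ in its domain.
\end{theorem}
\begin{proof}
\emph{Step 1 (constraints).} Given $R$, let $L$ bound the gradients of $f$ and of all $c\in\mathcal{F}$ on $B_R$, and put $L'=(1+1/\alpha)L$. As long as an $\epsilon$-trajectory has stayed in $B_R$, \eqref{eqn:decay} gives $\frac{d}{ds}c(x)\le-\alpha c(x)+L(\epsilon+w)$, and hence
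\begin{equation}\label{eqn:cbound}
c(x(s))\le c(x(0))e^{-\alpha s}+L'\epsilon .
\end{equation}

\emph{Step 2 (boundedness).} Fix $y\in B_\Delta$ and set
\begin{equation*}
\psi(x)=\max_{c\in\mathcal{F}}\big(c(x)-[c(y)]_+\big).
\end{equation*}
The set $\{\psi\le0\}$ contains $y$ and is bounded by Assumption~\ref{as:compact}. So $\psi\ge2\kappa$ on the boundary of some ball $B_R$, with $R>\|y\|$ and $\kappa>0$. If $x(0)$ lies in the neighborhood $\{\|x\|<R,\ \psi<\kappa\}$ of $y$ and $L'\epsilon\le\kappa$, then \eqref{eqn:cbound} keeps $\psi(x(s))<2\kappa$, and $x$ cannot reach that boundary.

Finitely many such neighborhoods cover $B_\Delta$. Hence, for small $\epsilon$, all $\epsilon$-trajectories from $B_\Delta$ stay in one ball, which we now call $B_R$. Then \eqref{eqn:cbound} gives \eqref{eqn:safe} once $L'\epsilon\le\nu$.

\emph{Step 3 (attraction and stability).} Fix $\mu>0$. We can choose first $\sigma>0$ and then $\gamma\in(0,\sigma]$ so that, on $B_R$,
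\begin{align}
v\le\sigma,\ \ f\le f^*+2\sigma\ &\implies\ \|x\|\le\mu,\label{eqn:near}\\
v\le\gamma,\ \ f\ge f^*+\sigma\ &\implies\ \nabla f^\top\Ga\le-\gamma.\label{eqn:rate}
\end{align}
Indeed, if either choice were impossible, compactness would give a feasible point other than $\theta^*$ at which $f\le f^*$ or $\nabla f^\top\Ga\ge0$, respectively. The first contradicts Assumption~\ref{as:kkt} and the second contradicts \eqref{eqn:descent}.

Take $\epsilon$ as in Step 2 with $L'\epsilon\le\gamma/2$, and let $s_0\ge0$ satisfy $v(x(0))e^{-\alpha s_0}\le\gamma/2$. For $s\ge s_0$ we have $v(x(s))\le\gamma$ by \eqref{eqn:cbound}, so \eqref{eqn:rate} gives
\begin{equation*}
\tfrac{d}{ds}f(x)\le-\gamma/2+Lw\quad\text{whenever } f(x)\ge f^*+\sigma .
\end{equation*}
The integral of $Lw$ is at most $\sigma$. Therefore $f(x)\le f^*+\sigma$ occurs within time $2(\max_{B_R}f-f^*)/\gamma$ of $s_0$, if the trajectory lasts that long. From then on $f(x)\le f^*+2\sigma$, as one sees by integrating from the most recent time at which $f(x)\le f^*+\sigma$. By \eqref{eqn:near} we conclude:
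\begin{itemize}
\item[(a)] $\|x(s)\|\le\mu$ after a time depending only on $\Delta$ and $\mu$;
\item[(b)] $\|x(s)\|\le\mu$ for all $s$, if $x(0)$ is so close to $\theta^*$ that $v(x(0))\le\gamma/2$ and $f(x(0))\le f^*+\sigma$.
\end{itemize}

\emph{Step 4 (the function $\beta$).} For $\rho\ge0$ and $s\in\R$, let $b_\epsilon(\rho,s)$ be the supremum of $\|x(s')\|$ over all $\epsilon$-trajectories from $B_\rho$ and all $s'\ge s$ in their domains. It is nondecreasing in $\epsilon$ and $\rho$, and nonincreasing in $s$. The limit $b=\lim_{\epsilon\downarrow0}b_\epsilon$ is finite by Step 2. It tends to zero as $s\to\infty$ by (a), and uniformly in $s$ as $\rho\to0$ by (b). Set $\beta(0,s)=0$ and
\begin{equation*}
\beta(\rho,s)=\rho e^{-s}+\frac1\rho\int_\rho^{2\rho}\!\!\int_{s-1}^{s}b(\rho',s')\,ds'\,d\rho' .
\end{equation*}
The average is continuous, inherits the monotonicity of $b$, and lies between $b(\rho,s)$ and $b(2\rho,s-1)$. So $\beta\in\mathcal{KL}$ and $\beta\ge b$, and $\beta$ does not depend on $\Delta$ or $\nu$.

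Given $\Delta$ and $\nu$, choose $T>0$ with $\beta(\Delta,T)\le\nu/2$. Divide $[0,\Delta]\times[0,T]$ into finitely many rectangles, on each of which $\beta$ varies by at most $\nu/2$. For small $\epsilon$ we have $b_\epsilon\le\beta+\nu/2$ at all their corners. By monotonicity, $b_\epsilon\le\beta+\nu$ on every rectangle, and $b_\epsilon(\rho,s)\le b_\epsilon(\Delta,T)\le\nu$ for $\rho\le\Delta$ and $s\ge T$. This proves \eqref{eqn:KL}.
\end{proof}

Solutions of \eqref{eqn:flow} are $\epsilon$-trajectories for every $\epsilon$, so they satisfy \eqref{eqn:KL} with $\nu=0$. Thus $\theta^*$ is globally asymptotically stable for the exact flow.

\section{Extremum Seeking}\label{sec:es}
\subsection{Design}
We recall the algorithm of \cite{gmces}. Fix positive frequencies $\omega_1,\dots,\omega_n$, which as usual in ES are distinct (this is implicit in \cite{gmces} and explicit in \cite{safeESconf}). Let $u_i(t)=\sin(\omega_it)$. The point of measurement and the demodulation signal are
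\begin{equation*}
\theta=\hat\theta+a\,u(t),\qquad M(t)=\tfrac2a\,u(t).
\end{equation*}
Each function $\phi\in\{f,g_1,\dots,g_m,h_1,\dots,h_l\}$ has a gradient estimate $G_\phi$ and a value estimate $\eta_\phi$. With design constants $a,\omegaf,k>0$, GMC-ES is the system
\begin{align}
\dot{\hat\theta}&=k\omegaf\,\Phi(G_f,\hat D),\label{eqn:theta}\\
\dot G_\phi&=-\omegaf\big(G_\phi-(\phi(\theta)-\eta_\phi)M(t)\big),\label{eqn:G}\\
\dot\eta_\phi&=-\omegaf\big(\eta_\phi-\phi(\theta)\big).\label{eqn:eta}
\end{align}
In $\hat D=(J_g,\eta_g,J_h,\eta_h)$, the matrices have rows $G_{g_i}^\top$ and $G_{h_j}^\top$, and the vectors have entries $\eta_{g_i}$ and $\eta_{h_j}$. By Proposition~\ref{prop:qp}, the right-hand side is continuous on the open set $\mathcal{U}$ of states with $\hat D\in\mathcal{D}$.

\subsection{Analysis}
We first solve the filters along an arbitrary slow curve $\hat\theta$. Write $\tau=\omegaf(t-t_0)$, and denote the initial errors by
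\begin{equation*}
e_\phi=\eta_\phi(t_0)-\phi(\hat\theta(t_0)),\quad E_\phi=G_\phi(t_0)-\nabla\phi(\hat\theta(t_0)).
\end{equation*}

\begin{proposition}[Estimator errors]\label{prop:filter}
Let $a,\omegaf\le r\le1$, and let $\hat\theta:[t_0,t_1]\to B_R$ be Lipschitz with constant $ra\omegaf$. Then on $[t_0,t_1]$ the solutions of \eqref{eqn:G}--\eqref{eqn:eta} satisfy
\begin{align}
\eta_\phi&=\phi(\hat\theta)+e^{-\tau}e_\phi+O(ra),\label{eqn:eta_est}\\
G_\phi&=\nabla\phi(\hat\theta)+e^{-\tau}\Big(E_\phi-\frac{2\omegaf}{a}e_\phi\!\int_{t_0}^t\!u\Big)+O(r),\label{eqn:G_est}
\end{align}
where the implied constants depend only on $B_R$, $\phi$, and the frequencies $\omega_i$.
\end{proposition}
\begin{proof}
Let $F[y](t)=\omegaf\int_{t_0}^te^{-\omegaf(t-t')}y(t')\,dt'$, so that $\|F[y]\|\le\sup\|y\|$. For Lipschitz $y$, integration by parts gives
\begin{equation}\label{eqn:parts}
F[\dot y]=\omegaf\big(y-e^{-\tau}y(t_0)-F[y]\big).
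\end{equation}
Let $q$ be $\phi(\hat\theta)$ or a component of $\nabla\phi(\hat\theta)$. Then $q=O(1)$, and $\dot q=O(ra\omegaf)$ almost everywhere. Let $p$ be a sinusoid of fixed nonzero frequency, with bounded primitive $p_1$. Applying \eqref{eqn:parts} to $y=q$, and then to $y=p_1q$, for which $\dot y=pq+p_1\dot q$, we obtain
\begin{equation}\label{eqn:two}
F[q]=q-e^{-\tau}q(t_0)+O(ra),\quad F[pq]=O(\omegaf).
\end{equation}

Now $\eta_\phi=e^{-\tau}\eta_\phi(t_0)+F[\phi(\theta)]$, and
\begin{equation*}
\phi(\theta)=\phi(\hat\theta)+a\,u^\top\nabla\phi(\hat\theta)+O(a^2),
\end{equation*}
so \eqref{eqn:two} gives \eqref{eqn:eta_est}. Subtracting \eqref{eqn:eta_est} from this expansion,
\begin{equation*}
(\phi(\theta)-\eta_\phi)M=2uu^\top\nabla\phi(\hat\theta)-\tfrac2a e_\phi e^{-\tau}u+O(r).
\end{equation*}
Applying $F$ to the left side gives $G_\phi-e^{-\tau}G_\phi(t_0)$. On the right, the entries of $2uu^\top-I$ are sums of sinusoids of nonzero frequency, because the $\omega_i$ are positive and distinct. Also $F[e^{-\tau}u]=\omegaf e^{-\tau}\int_{t_0}^tu$. Hence \eqref{eqn:two} gives \eqref{eqn:G_est}.
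\end{proof}

\begin{theorem}[Practical stability and safety]\label{thm:main}
Under Assumptions~\ref{as:mfcq}--\ref{as:compact} there exists $\beta\in\mathcal{KL}$ such that, for any $\Delta,\delta,\nu>0$, there are $r,\omegaf^*,a^*>0$ with the following property. Let $\omegaf\in(0,\omegaf^*)$, $a\in(0,a^*)$, $k\in(0,a^2)$, and $t_0\ge0$. Suppose that, for every $\phi\in\{g_i,h_j\}$,
\begin{subequations}\label{eqn:init}
\begin{align}
\|\hat\theta(t_0)-\theta^*\|&\le\Delta,\\
\|G_\phi(t_0)-\nabla\phi(\theta(t_0))\|&\le r,\\
|\eta_\phi(t_0)-\phi(\theta(t_0))|&\le r\min\{1,a/\omegaf\},\label{eqn:init_eta}\\
\|G_f(t_0)\|,\ |\eta_f(t_0)|&\le\Delta.\label{eqn:init_f}
\end{align}
\end{subequations}
Then \eqref{eqn:theta}--\eqref{eqn:eta} has a solution, and every maximal solution exists for all $t\ge t_0$, keeps $\hat D\in\mathcal{D}$, and satisfies
\begin{align*}
\|\hat\theta(t)-\theta^*\|&\le\beta\big(\|\hat\theta(t_0)-\theta^*\|,k\omegaf(t-t_0)\big)+\nu,\\
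g_i(\theta(t))&\le g_i(\theta(t_0))e^{-\alpha k\omegaf(t-t_0)}+\delta,\\
|h_j(\theta(t))|&\le|h_j(\theta(t_0))|e^{-\alpha k\omegaf(t-t_0)}+\delta
\end{align*}
for $i=1,\dots,m$ and $j=1,\dots,l$.
\end{theorem}
\begin{proof}
We may assume $\delta=\nu\le1$. Take $\beta$ from Theorem~\ref{thm:flow}, together with an $\epsilon\le1$ for the pair $(\Delta,\nu/2)$. Put $R=\beta(\Delta,0)+2>\Delta$. The constants chosen below will satisfy $a,\omegaf\le r\le1$. Call $t_1\ge t_0$ \emph{admissible} if, on $[t_0,t_1]$, the curve $\hat\theta$ lies in $B_R$ and is Lipschitz with constant $ra\omegaf$. The time $t_0$ is admissible, and we will show that all later times are.

\emph{Step 1 (errors).} Since $\theta-\hat\theta=O(a)$, conditions \eqref{eqn:init} give, for each constraint $\phi$,
\begin{equation*}
E_\phi=O(r),\qquad |e_\phi|\le r\min\{1,a/\omegaf\}+O(a).
\end{equation*}
So both $e_\phi$ and $\omegaf e_\phi/a$ are $O(r)$. For the objective, $e_f$ and $E_f$ are $O(1)$. The integral of $u$ is bounded. Thus, up to any admissible time, Proposition~\ref{prop:filter} yields $|\eta_f|\le C$ and
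\begin{equation}\label{eqn:errors}
\|\hat D-D(\hat\theta)\|\le Cr,\quad \|G_f-\nabla f(\hat\theta)\|\le Cr+w,
\end{equation}
where $w=C(1+\omegaf/a)e^{-\tau}$. The constant $C\ge1$ is independent of $r,a,\omegaf,k,t_0$, and the solution.

\emph{Step 2 (constants).} The compact set $D(B_R)$ has a compact neighborhood $\mathcal{N}\subset\mathcal{D}$, and $\Phi$ is uniformly continuous on $\nabla f(B_R)\times\mathcal{N}$. Fix $r\le\epsilon/(2C)$ so small that $x\in B_R$ and $\|\hat D-D(x)\|\le Cr$ imply
\begin{equation*}
\hat D\in\mathcal{N},\qquad\|\Phi(\nabla f(x),\hat D)-\Ga(x)\|\le\epsilon/2 .
\end{equation*}
By \eqref{eqn:nonexp} and \eqref{eqn:errors}, up to any admissible time we then have
\begin{equation}\label{eqn:field}
\|\Phi(G_f,\hat D)-\Ga(\hat\theta)\|\le\epsilon+w .
\end{equation}
Let $K=1+C+\max_{B_R}\|\Ga\|$ and $a^*=\omegaf^*=r/(4K)$. Since $k<a^2$,
\begin{equation}\label{eqn:gain}
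kK(1+\omegaf/a)\le Ka(a+\omegaf)\le ra/2 .
\end{equation}

\emph{Step 3 (continuation).} By \eqref{eqn:errors} at $t_0$, the initial state lies in $\mathcal{U}$. Consider any maximal solution in $\mathcal{U}$ and an admissible time $t_1$. In the slow time $s=k\tau$ we have $d\hat\theta/ds=\Phi(G_f,\hat D)$, and \eqref{eqn:gain} gives
\begin{equation*}
\textstyle\int w\,ds\le kC(1+\omegaf/a)\le ra/2\le\epsilon .
\end{equation*}
By \eqref{eqn:field}, $\hat\theta$ is therefore an $\epsilon$-trajectory up to $t_1$. Theorem~\ref{thm:flow} bounds its position, and \eqref{eqn:field}--\eqref{eqn:gain} bound its speed:
\begin{equation*}
\|\hat\theta\|\le R-1,\quad\|\dot{\hat\theta}\|\le k\omegaf K(1+\omegaf/a)\le ra\omegaf/2 .
\end{equation*}
Both bounds are strictly better than admissibility requires, and $\dot{\hat\theta}$ is continuous. So times slightly beyond $t_1$ are admissible. The admissible times also form a closed subset of the interval of existence, and hence fill it. By Steps 1 and 2, the state then stays in a compact subset of $\mathcal{U}$. It never reaches the boundary of $\mathcal{U}$, and it exists for all $t\ge t_0$.

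Theorem~\ref{thm:flow} now gives \eqref{eqn:KL} and \eqref{eqn:safe} for $\hat\theta$ at all times, with $\nu/2$ in place of $\nu$. Replacing $\hat\theta$ by $\theta$ on both sides of \eqref{eqn:safe} costs $O(a)$, which is at most $\nu/2$ after decreasing $a^*$. Taking $c=g_i$ and $c=\pm h_j$ completes the proof.
\end{proof}

\emph{Comments on the initial conditions:} The statement in \cite{gmces} omits \eqref{eqn:init_f} and has $r$ on the right of \eqref{eqn:init_eta}. Condition \eqref{eqn:init_f} is the usual semiglobal one, since $\Delta$ is arbitrary. Condition \eqref{eqn:init_eta} is the printed one whenever $\omegaf\le a$, and it always allows an error of $ra$. So Theorem~\ref{thm:main} contains both natural repairs of the printed statement, in which either $\omegaf^*$ or $r$ may depend on $a$. In practice, \eqref{eqn:init_eta} is met by starting $\eta_\phi$ at the first measurement of $\phi$.

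\section{1D Examples}\label{sec:examples}
We show that both changes are needed. Take $n=1$, $\omega_1=1$, $t_0=0$, and $\hat\theta(0)=\theta^*=0$, and let $r\in(0,1]$ be arbitrary. Since $\beta(0,\cdot)=0$, the stability bound with $\nu=1$ says that
\begin{equation}\label{eqn:claim}
|\hat\theta(t)|\le1\quad\text{as long as the solution exists.}
\end{equation}
In each example the initial state is allowed by \cite[Theorem 4]{gmces}, and we derive a contradiction from \eqref{eqn:claim}.

\emph{The factor $a/\omegaf$ in \eqref{eqn:init_eta}:} Let $f=0$ and $h(\theta)=\theta$, with no inequalities. Assumptions~\ref{as:mfcq}--\ref{as:compact} hold because $h'=1$, $\mathcal{C}=\{0\}$, and $|h|$ has compact sublevel sets. Start every estimate at its true value, except that $\eta_h(0)=r$. Take any
\begin{equation*}
\omegaf\le r/(8\pi),\qquad a\le r\omegaf,\qquad k>0 .
\end{equation*}
Such values exist below any proposed thresholds $\omegaf^*,a^*,k^*(a)$. Let $T\le\pi$ be maximal such that the solution exists with $G_h>0$ on $[0,T)$. On that interval
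\begin{equation}\label{eqn:ex}
\dot{\hat\theta}=-k\omegaf\alpha\,\eta_h/G_h .
\end{equation}
By \eqref{eqn:claim} we have $|\theta|\le2$, hence $|\eta_h|\le2$ and $|\dot\eta_h|\le4\omegaf$. So $\eta_h\ge r/2$, which gives $\hat\theta\le0$, and then \eqref{eqn:G} gives
\begin{equation*}
\dot G_h\le\omegaf\big(2-(r/a)\sin t\big).
\end{equation*}
The right side has integral $2\pi\omegaf-2r\omegaf/a<-1$ over $[0,\pi]$, while $G_h(0)=1$. Hence $T<\pi$. All states and $\dot G_h$ are bounded on $[0,T)$, so maximality forces $G_h\to0$ as $t\to T$, with $G_h(t)$ at most a constant multiple of $T-t$. Integrating \eqref{eqn:ex} gives $\hat\theta\to-\infty$, contrary to \eqref{eqn:claim}.

For $a=r\omegaf$ the initial error here is exactly $a/\omegaf$, so the tolerance in \eqref{eqn:init_eta} has the right order. A similar escape, caused by a filter state being driven to zero, is observed for Newton-based ES in \cite{mcnamee}.

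\emph{The bound \eqref{eqn:init_f}:} Let $f(\theta)=\theta^2$ and $g(\theta)=\theta^2-1$, with no equalities. The QP is always feasible and its constraint is inactive at $\theta=0$, so Assumption~\ref{as:mfcq} holds with $d=-\theta$. Stationarity reads $2\theta(1+\lambda_g)=0$, which gives Assumption~\ref{as:kkt}, and $g$ has compact sublevel sets.

Fix any $a,\omegaf,k>0$, and let $G_g(0)=-r$ and $\eta_g(0)=-1$. Under \eqref{eqn:claim}, $\dot G_g$ is bounded independently of $G_f(0)$ and $\eta_f(0)$, so $G_g<0$ on a fixed interval $[0,T]$. There $P(\hat D)$ is a half-line unbounded above, and so $\dot{\hat\theta}\ge-k\omegaf G_f$. By linearity of \eqref{eqn:G}--\eqref{eqn:eta}, $G_f(t)$ differs from
\begin{equation*}
e^{-\omegaf t}\Big(G_f(0)-\frac{2\omegaf}{a}\,\eta_f(0)(1-\cos t)\Big)
\end{equation*}
by a term bounded independently of $G_f(0)$ and $\eta_f(0)$. If either $G_f(0)\to-\infty$ or $\eta_f(0)\to+\infty$, with the other held fixed, then $\hat\theta(T)\to+\infty$, contrary to \eqref{eqn:claim}.

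\section{Conclusion}
We proved practical stability and practical constraint maintenance for GMC-ES from continuity of the QP, descent of the objective near the feasible set, and a direct solution of the filters. The filter formula also shows how the estimators must be initialized, and two scalar examples confirm that these conditions cannot be dropped.

\end{document}
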